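\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^*}
\newcommand{\B}{\mathbf{B}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\urc}{\mathbf{u}_{\mathrm{RC}}}
\newcommand{\Orc}{\boldsymbol{\Omega}_{\mathrm{RC}}}

\title{Exponentially small bias in Cox regression with AI-extracted covariates from the calibration slope alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

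\begin{document}
\maketitle

\begin{abstract}
Researchers who fit Cox models to AI-extracted covariates often receive only summaries of the vendor's validation study.
Sondhi (2026) showed that correcting the naive estimate by the calibration slope matrix leaves a residual bias of at most first order in the size of the extraction error.
We determine how small this residual can be made.
Under the same assumptions, we sharpen the bound to an essentially optimal product of two errors, one of which measures how much of the censoring mechanism is hidden by extraction.
We then construct a new estimator that needs nothing from the vendor beyond the slope matrix.
Suppose that the calibration errors are conditionally sub-exponential with scale $s$, that some continuous covariate has a nonzero effect, and that censoring is explained by the extracted covariates.
Then the asymptotic bias is at most $e^{-c/s}$, even though follow-up is finite and the error distribution may vary arbitrarily with the covariates.
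No method has worst-case bias below $e^{-C/s}$, even given any fixed number of conditional error moments.
When censoring does not depend on the covariates, the estimator converges at rate $n^{-1/2+o(1)}$, apart from the vendor's sampling error, as soon as $s$ is smaller than every power of $1/\log n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many clinical datasets now contain variables that a language model has read out of free text.
The vendor who builds such a dataset checks it against manual abstraction, but usually keeps the paired records.
The researcher must account for extraction error using a few reported statistics.

\citet{sondhi} studied this arrangement for the Cox model.
Let $\B$ be the slope matrix in the regression of the true covariates $\X$ on the extracted covariates $\Xs$, and let $\bb^*$ be the limit of the naive Cox estimator.
Theorem~1 of that paper bounds the error of the corrected coefficient, called the \emph{regression calibration (RC) residual}, by
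\begin{equation}
\|\bb-(\B^\top)^{-1}\bb^*\|=O\bigl(\|\bb\|\,\|\E\Var(\X\mid\Xs)\|^{1/2}\bigr).
\label{eq:old}
\end{equation}
The residual is treated there as inestimable and is left to a sensitivity analysis.
It cannot simply be ignored: under small additive Gaussian errors, both the correction and its residual are proportional to the error variance.
The usual higher-order corrections require information about the error distribution, which for an extraction pipeline may differ from one kind of record to another.
We therefore ask:
\begin{quote}
\emph{How much of the RC residual can a researcher remove with only the study data and the calibration slope, and how much is beyond the reach of every method?}
\end{quote}

We make three contributions.
First, under the assumptions behind \eqref{eq:old}, we bound the RC residual by $C_\eta\,\sigma(\sigma+g)^{1-\eta}$ for every $\eta\in(0,1)$ (Theorem~\ref{thm:rc}).
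Here $\sigma$ is the standard deviation of the calibration error in the linear predictor, and $g$ measures the variation in censoring that $\Xs$ does not explain.
Second, our main result shows that almost all of the residual can be estimated (Theorem~\ref{thm:main}).
Under a design condition and a tail condition with scale $s$, a least squares fit to stratified cumulative hazard curves has bias at most $e^{-c/s}$ when $g=0$.
Theorem~\ref{thm:sample} bounds its sampling error.
Third, we prove matching lower bounds for all methods, including methods that receive much richer summaries (Theorem~\ref{thm:lower}).
Table~\ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering
\caption{Worst-case asymptotic bias. In all three settings, the bound \eqref{eq:old} is of first order in the error scale.}
\label{tab:rates}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Setting} & \textbf{Attained from $\B$ alone} & \textbf{Lower bound} \\
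\midrule
(A1)--(A3) & $C_\eta\,\sigma(\sigma+g)^{1-\eta}$ & $c\,\sigma(\sigma+g)$ \\
(A1)--(A5), $g\le s^\alpha$, $\alpha\ge0$ & $C_\alpha\,s^{1+\alpha}$ & $c\,s^{1+\alpha}$ \\
(A1)--(A5), $g=0$ & $e^{-c/s}$ & $e^{-C/s}$ \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:bias} gives the assumptions, the estimator and the upper bounds, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:discussion} discusses implications and limitations.
Appendices~\ref{app:rc}--\ref{app:lower} contain the proofs.

\subsection*{Generalizable Insights for Machine Learning in Healthcare}

\begin{enumerate}
\item The outcomes in a study carry information about extraction error. Used together with the calibration slope, they can stand in for a detailed error model.
\item The tails of the error matter. Small errors in a continuous variable can be corrected almost completely, whereas rare gross errors can leave an irreducible bias proportional to their variance.
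\item Errors in variables that drive loss to follow-up can cause bias that no outcome-free validation study can remove.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Measurement error in Cox models.}
\citet{prentice} derived the hazard induced by a mismeasured covariate and proposed regression calibration.
The method was developed by \citet{wang97} and refined by \citet{xie01} and \citet{wangsong}.
Bias calculations appear in \citet{hughes} and, for heterogeneous errors, in \citet{liryan}.
Corrected scores go back to \citet{nakamura}.
These corrections draw on an error model or on auxiliary measurements.
That small errors have an effect proportional to their variance in smooth problems is classical \citep{chesher}, and we do not claim the $\sigma^2$ term of Theorem~\ref{thm:rc} as a new phenomenon.
That theorem adds a uniform bound under arbitrary covariate-dependent censoring.
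Its reduction of the naive fit to the RC fit is taken from \citet{sondhi}.

\paragraph{Higher-order bias correction.}
The closest general method is that of \citet{ez}.
They expand moment conditions to a fixed order in the error and estimate finitely many error parameters jointly with the target, obtaining root-$n$ inference when the error shrinks polynomially in $n$.
We share their idea of learning the correction from the study data.
In our problem each error moment is an unknown function of $\Xs$, the baseline hazard is unknown, and the order of the expansion grows like $1/s$.
High-order corrections for unobserved heterogeneity have also been developed for parametric likelihoods, mainly with panel data \citep{dw,bjw,bdpw}.

\paragraph{Frailty models.}
The calibration error acts as a log-frailty, and ignoring a frailty attenuates Cox coefficients \citep{henderson}.
If the frailty is \emph{independent} of the covariates and has finite mean, the model is identified \citep{elbers}.
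Positive stable frailties show that a tail condition is needed \citep{hougaard,ridder}.
Linear calibration gives only a zero conditional mean for the log-frailty.
We show that identification then fails, but by an exponentially small amount.
Our construction adapts the change of time scale behind the stable example, using compound Poisson variables, whose use as frailties was studied by \citet{aalen}.

\paragraph{Post-prediction inference.}
Prediction-powered inference \citep{ppi} has recently been extended to survival regression \citep{maps,zhuang}.
These methods use labeled records with outcomes, which our researcher does not have.

\section{Removing Cox Model Bias with the Calibration Slope}
\label{sec:bias}

\subsection{Setup and Notation}

The researcher observes $n$ independent copies of $(T,\Delta,\Xs)$, where $T\in[0,\tau]$ is the follow-up time, $\Delta$ is the event indicator and $\Xs\in\R^p$.
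The event hazard is $\lambda_0(t)\exp(\bb^\top\X)$.
Write $\Lambda(t)=\int_0^t\lambda_0$, and let $G(t\mid\X)$ be the probability that the censoring time is at least $t$.
The naive target $\bb^*$ maximizes the population log partial likelihood with $\Xs$ in place of $\X$.

\paragraph{Working assumptions.}
The first three assumptions are those of \citet{sondhi}, with explicit bounds on the two matrix inverses that appear in his theorem.
\begin{enumerate}
\item[(A1)] \emph{Cox model and regularity}: censoring is independent of the event time given $\X$; $\bb$ lies in a compact set; $(\X,\Xs)$ is sub-Gaussian; $\tau<\infty$ and $\lambda_0$ is bounded; $\E[e^{\bb^\top\X}\ind(T\ge\tau)]$ is bounded below; and the RC information matrix $\Orc$ at $\bb$ has bounded inverse.
\item[(A2)] \emph{Non-differential error}: $\Xs\perp(T,\Delta)\mid\X$.
\item[(A3)] \emph{Linear calibration}: $\m:=\E[\X\mid\Xs]=\mathbf a+\B\Xs$, with $\mathbf a$, $\B$ and $\B^{-1}$ bounded.
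\end{enumerate}
Put $\bt=\B^\top\bb$ and $U=\bb^\top(\X-\m)$. The linear predictor is then
\begin{equation*}
Y:=\bb^\top\X=\bb^\top\mathbf a+\bt^\top\Xs+U,\qquad \E[U\mid\Xs]=0.
\end{equation*}
We measure extraction error by
\begin{equation*}
\sigma^2=\E U^2=\bb^\top\E[\Var(\X\mid\Xs)]\bb,
\qquad
g^2=\int_0^\tau\E\Var\{G(t\mid\X)\mid\Xs\}\,d\Lambda(t).
\end{equation*}
The quantity $g$ is always bounded.
It is zero if censoring depends only on covariates that are recorded without error, or on none.

The new estimator uses two more assumptions.
\begin{enumerate}
\item[(A4)] \emph{A continuous covariate with nonzero effect}: $\Xs=(\Xs_c,\Xs_d)$ with $\Xs_c\in\R^q$ and $q\ge1$, and the corresponding block of $\bt$ has $\|\bt_c\|\ge c_0>0$.
There are a cube $\mathcal D\subset\R^q$ and affinely independent points $\mathbf d_0,\dots,\mathbf d_{p-q}$ such that each measure $\Prob(\Xs_c\in\cdot\,,\Xs_d=\mathbf d_i)$ is at least $c_0$ times Lebesgue measure on $\mathcal D$.
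On the \emph{slices} $\mathcal D\times\{\mathbf d_i\}$, both $\Prob(T\ge\tau\mid\Xs)$ and $\Prob(\Delta=1\mid\Xs)$ are at least $c_0$.
\item[(A5)] \emph{Error scale $s$}: $\E[e^{|U|/s}\mid\Xs]\le2$ on the slices.
\end{enumerate}
We choose units so that $\mathcal D=[-\frac12,\frac12]^q$. If $q=p$, there is one slice.
For jointly Gaussian $(\X,\Xs)$, (A5) holds with $s=2\sigma$.
In general, the variance and shape of $U$ may depend on $\Xs$ in any measurable way.

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and the bounds in the assumptions being used.
They never depend on $\sigma$, $g$, $s$, $n$ or the tuning parameters.

\subsection{Bias of the Slope Correction}

Let $\urc$ denote the population Cox score for the covariate $\m$, evaluated at $\bb$.

\begin{theorem}[Product bound for the RC residual]
\label{thm:rc}
Under (A1)--(A3), if $\sigma\le c$, then for every $\eta\in(0,1)$,
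\begin{equation*}
\bb-\bb^*=\bigl[(\B^\top)^{-1}-\mathbf I\bigr]\bb^*+\mathbf r,
\qquad
\|\mathbf r\|+\|\Orc^{-1}\urc\|\le C_\eta\,\sigma(\sigma+g)^{1-\eta}.
\end{equation*}
If $\X$ is bounded, one may take $\eta=0$, with a constant that depends on the bound.
If the law of $\X$ and the hazard and censoring models are fixed while $\E\Var(\X\mid\Xs)\to\mathbf 0$, then $g\to0$, and so $\|\mathbf r\|=o(\sigma)$.
\end{theorem}

Since $\sigma\le\|\bb\|\,\|\E\Var(\X\mid\Xs)\|^{1/2}$, this implies \eqref{eq:old}, and it improves the order for every fixed censoring mechanism.
The slope correction cannot go further.
Even for independent Gaussian errors and covariate-free censoring, $\|\mathbf r\|$ is of exact order $\sigma^2$ (Appendix~\ref{app:rc}).

\subsection{Estimating the RC Residual}
\label{sec:estimator}

Let $T^0$ be the uncensored event time.
Then $\log\Lambda(T^0)=-Y+\log\xi$, where $\xi$ is a unit exponential variable independent of the covariates.
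The regression of $-\log\Lambda(T^0)$ on $\Xs$ is therefore exactly linear with slope $\bt$, whatever the law of $U$.
There are two obstacles to using this fact: $\Lambda$ is unknown, and $T^0$ is never seen beyond $\tau$.
We handle the first by approximating $\log\Lambda$ by the logarithm of an observable cumulative hazard plus a polynomial in that hazard.
We handle the second by extrapolation.

\paragraph{Inputs.}
Choose an integer $k\ge1$ and a width $h$ with $1/h$ an integer.
Divide the slices into cubes $I_1,\dots,I_J$ of side $h$, called \emph{cells}, and write $\E_j=\E[\,\cdot\mid\Xs\in I_j]$.
The inputs are the cell means $\z_j=\E_j\Xs$ and the curves
\begin{equation}
A_j^\circ(t)=-\log\E_j\,e^{-A^\circ(t\mid\Xs)},
\qquad
A^\circ(t\mid\Xs)=\int_0^t\frac{\Prob(T\in du,\Delta=1\mid\Xs)}{\Prob(T\ge u\mid\Xs)}.
\label{eq:inputs}
\end{equation}
They depend only on the law of the study data.
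If censoring does not vary within the cell, $A_j^\circ$ is the limit of the cell's Nelson--Aalen estimator.

\paragraph{Researcher computation.}
Take nodes $x_i=\frac{c_0}{4}(1+\frac{i}{2k})$ for $1\le i\le2k$.
Let the weights $\omega_i$ solve $\sum_i\omega_ix_i^m=m!$ for $0\le m<2k$.
\begin{enumerate}
\item Find the time at which curve $j$ reaches level $x_i$, and average all the curves at that time:
\[
t_{ji}=\inf\{t:A_j^\circ(t)\ge x_i\},\qquad Q_{ji}=\frac1J\sum_{j'=1}^JA_{j'}^\circ(t_{ji}).
\]
\item For each cell form
\[
y_j=\sum_i\omega_i\log\frac{x_i}{Q_{ji}},\qquad w_{jl}=\sum_i\omega_i\frac{Q_{ji}^{\,l}}{l!}\quad(0\le l<k).
\]
\item Regress $y_j$ on $(\z_j,w_{j0},\dots,w_{j,k-1})$ by ordinary least squares; $w_{j0}=1$ is the intercept.
Let $\bt_{k,h}$ be the coefficient of $\z_j$, and set $\bb_{k,h}=(\B^\top)^{-1}\bt_{k,h}$.
\end{enumerate}

\begin{theorem}[Exponentially small residual]
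\label{thm:main}
Under (A1)--(A5), let $h\ge s$. Then
\begin{equation*}
\bb-\bb^*=\bigl[(\B^\top)^{-1}-\mathbf I\bigr]\bb^*+(\B^\top)^{-1}(\bt_{k,h}-\bb^*)+\mathbf r_{k,h},
\end{equation*}
where $\mathbf r_{k,h}=\bb-\bb_{k,h}$ satisfies
\begin{equation}
\|\mathbf r_{k,h}\|\le(Ckh)^k+(Ck)^{2k}sg
\label{eq:main}
\end{equation}
whenever the right side is at most $1$. In that case the regression has full rank.
In particular, for $h=1/\lfloor1/s\rfloor$ and all sufficiently small $s$:
\begin{enumerate}
\item[(i)] if $g=0$, then $k=\lfloor1/(eCh)\rfloor$ gives $\|\mathbf r_{k,h}\|\le e^{-c/s}$;
\item[(ii)] if $g\le s^\alpha$ for a fixed $\alpha\ge0$, then $k=\lceil1+\alpha\rceil$ gives $\|\mathbf r_{k,h}\|\le C_\alpha s^{1+\alpha}$.
\end{enumerate}
\end{theorem}

The first term of the decomposition is the slope correction.
The second is a computable approximation to the RC residual.
The main difficulty in the proof is that the regressors are nearly collinear and depend on the unknown error distributions.
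We show that the smallest singular value of the normalized design is at least $C^{-k}$, uniformly over those distributions, for all $k$ up to order $1/h$.

\subsection{Sampling Error}

Let $\hat\bt_{k,h}$ be the result of the same computation with sample cell means and estimated curves.

\begin{theorem}[Estimation from the study sample]
\label{thm:sample}
Assume (A1)--(A5) and $h\ge s$.
\begin{enumerate}
\item[(i)] Suppose that $G(\cdot\mid\X)$ is almost surely the same function throughout each slice, and use the Nelson--Aalen curve of each cell. With probability at least $1-C/n$,
\begin{equation}
\|\hat\bt_{k,h}-\bt\|\le(Ckh)^k+(Ck)^{2k}\sqrt{\frac{\log n}{nh^q}},
\label{eq:sample}
\end{equation}
provided the right side is at most $1$.
If $s=s_n$ satisfies $\log(1/s_n)/\log\log n\to\infty$, then $k$ and $h$ can be chosen so that the right side is $n^{-1/2+o(1)}$.
\item[(ii)] Under general censoring, for a fixed model and fixed $(k,h)$, there are estimated curves for which $\bb-(\B^\top)^{-1}\hat\bt_{k,h}$ obeys \eqref{eq:main} up to an additive $o_P(1)$, under the same proviso.
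\end{enumerate}
\end{theorem}

The researcher reports $(\hat\B^\top)^{-1}\hat\bt_{k,h}$.
When the vendor's estimate $\hat\B$ is close to $\B$, this adds at most $C\|\hat\B-\B\|$ to the error.
For comparison, the bias of the slope correction in the Gaussian case is $n^{-1/2+o(1)}$ only if $s\le n^{-1/4+o(1)}$.

\section{Limits of Correction from Summary Statistics}
\label{sec:lower}

Call two models \emph{$M$-indistinguishable} if they give the same law of $(T,\Delta,\Xs)$ and the same conditional moments of $\X$ given $\Xs$ up to order $M$.
For $M\ge2$, they agree on the population value of every summary in the reporting table of \citet{sondhi}.
Any quantity computed from this information misses one of the two coefficient vectors by at least half the distance between them.

\begin{theorem}[Bias that no correction can remove]
\label{thm:lower}
Fix $M\ge2$, a vector $\bb\ne\mathbf0$, a bounded law for $\Xs$ with nonsingular covariance, and a bounded baseline hazard with $\Lambda(\tau)>0$.
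For all sufficiently small $s$, there is a pair of $M$-indistinguishable models with $\B=\mathbf I$ and coefficients $\bb$ and $(1+\varepsilon)\bb$ of each of the following kinds.
\begin{enumerate}
\item[(i)] Both models have $g=0$ and $\E[e^{|U|/s}\mid\Xs]\le2$, and $\varepsilon=e^{-C/s}$.
\item[(ii)] If $\Xs$ has finite support: both models have $g=0$ and $\sigma\le s$, and $\varepsilon=cs^2$.
\item[(iii)] For any given $\bar g\in(0,1]$: both models have $g\le\bar g$ and $|U|\le s\log2$, they share the entire law of $(\X,\Xs)$, and $\varepsilon=cs\bar g$.
\end{enumerate}
All these models satisfy (A1)--(A3).
They satisfy (A4) if the law of $\Xs$ and $\bb$ meet its design and effect conditions.
The bounds in these assumptions, and $c$ and $C$, depend only on the objects fixed at the outset.
\end{theorem}

This gives the last column of Table~\ref{tab:rates} for any class whose fixed bounds admit these examples.
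By (i) and Theorem~\ref{thm:main}, the smallest achievable worst-case bias under (A1)--(A5) with $g=0$ is
\[
\exp\{-\Theta(1/s)\}.
\]
By (ii) and (iii), Theorem~\ref{thm:rc} is optimal among all methods under (A1)--(A3), up to the arbitrarily small exponent $\eta$.
Some further assumption is thus necessary for Theorem~\ref{thm:main}.
Part (iii) also shows that \eqref{eq:main} must contain a term of order $sg$.

\section{Discussion}
\label{sec:discussion}

For light-tailed errors and censoring that the extracted covariates explain, nearly all of the RC residual comes from using the naive partial likelihood, and can be removed with information the researcher already has.
The calibration slope suffices for the optimal order of the logarithm of the bias.
Reporting a fixed number of further moments does not change that order, although it may reduce variance.
A useful addition to a vendor's report would be a tail bound for the calibration residuals, since it guides the choice of $k$ and $h$.

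\paragraph{Limitations.}
Our results are theoretical, and we report no simulations.
The constants are not optimized, and those in the two exponential bounds are not shown to agree.
Extrapolation amplifies noise, so only small $k$ is likely to be useful at moderate sample sizes.
Data-driven tuning and confidence intervals remain to be developed.

Assumption (A5) allows binary covariates that are recorded correctly.
A misclassified binary covariate with a sizable effect generally prevents $s$ from being small, and then only Theorem~\ref{thm:rc} is informative.
All results use exact linear calibration.
Finally, the example in Theorem~\ref{thm:lower}(iii) has some subjects drop out at entry.
This is allowed by (A1), but narrower censoring models might permit smaller bias.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:rc}}
\label{app:rc}

\paragraph{Conventions.}
Constants may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
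By (A1) and (A2),
\begin{equation}
\begin{aligned}
\Prob(T\ge t\mid\X,\Xs)&=G(t\mid\X)e^{-\Lambda(t)e^Y},\\
\Prob(T\in dt,\Delta=1\mid\X,\Xs)&=G(t\mid\X)e^{-\Lambda(t)e^Y}e^Y\,d\Lambda(t).
\end{aligned}
\label{eq:law}
\end{equation}
By Jensen's inequality, $\m$ and $U$ are uniformly sub-Gaussian.
Two applications of Cauchy--Schwarz to (A1) give $\Prob(T\ge\tau)\ge c$, and then $s_0(\mathbf b,t):=\E[\ind(T\ge t)e^{\mathbf b^\top\m}]\ge c$ for $\|\mathbf b-\bb\|\le1$.

\begin{proof}
\emph{Step 1: Bounding the score.}
Put $y=\bb^\top\m$ and $\bar\m(t)=\E[\m e^y\ind(T\ge t)]/s_0(\bb,t)$, which is bounded.
Since $\E[\{\m-\bar\m(t)\}e^y\ind(T\ge t)]=0$, \eqref{eq:law} gives
\[
\urc=\int_0^\tau\E\bigl[\{\m-\bar\m(t)\}\,G(t\mid\X)\,f_t(y,U)\bigr]\,d\Lambda(t),
\qquad f_t(y,u)=e^{-\Lambda(t)e^{y+u}}(e^{y+u}-e^y).
\]
With $d_t(y)=e^{y-\Lambda(t)e^y}$, Taylor's theorem gives $|f_t(y,u)-d_t(y)u|\le Cu^2e^{3|y|+3|u|}$.
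Let $\bar G=\E[G(t\mid\X)\mid\Xs]$.
Because $\E[U\mid\Xs]=0$, we may replace $G$ by $G-\bar G$ in the term that is linear in $U$.
Define
\[
D=|U|+\Bigl\{\int_0^\tau(G-\bar G)^2d\Lambda\Bigr\}^{1/2},\qquad \Xi=(1+\|\m\|)e^{3|y|+3|U|}.
\]
Then $\|\urc\|\le C\E[|U|\,\Xi D]\le C\sigma\|\Xi D\|_2$, and $\|D\|_2\le\sigma+g$.
Each moment of $\Xi$ and $D$ is bounded, so H\"older's inequality gives
\[
\E[\Xi^2D^2]\le(\E D^2)^{1-\eta}(\E[\Xi^{2/\eta}D^2])^\eta\le C_\eta(\sigma+g)^{2-2\eta}.
\]
Hence $\|\urc\|\le C_\eta\sigma(\sigma+g)^{1-\eta}$.
If $\X$ is bounded, so is $\Xi$, and $\eta=0$ is allowed.

\emph{Step 2: Inverting the score.}
The RC criterion $\mathbf b\mapsto\E[\Delta\{\mathbf b^\top\m-\log s_0(\mathbf b,T)\}]$ is concave, with gradient $\urc$ and Hessian $-\Orc$ at $\bb$.
Its second and third derivatives are bounded for $\|\mathbf b-\bb\|\le1$.
It is therefore uniformly strongly concave on a ball of fixed radius about $\bb$.
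For $\sigma\le c$, it has a unique maximizer, whose distance from $\bb$ lies between $c\|\urc\|$ and $C\|\urc\|$.
The intercept $\mathbf a$ cancels from the criterion, so its value at $\mathbf b$ equals the naive criterion at $\B^\top\mathbf b$.
The maximizer is thus $(\B^\top)^{-1}\bb^*=\bb-\mathbf r$, which proves the bound.

\emph{Step 3: Fixed censoring.}
Given $\delta>0$, choose a smooth compactly supported $\tilde G(t,\mathbf x)$ within $\delta$ of $G$ in $L^2(d\Lambda\otimes\Prob_{\X})$.
Conditional expectation is the best $L^2$ predictor, so comparison with $\tilde G(t,\m)$ gives $g\le\delta+C_\delta(\E\|\X-\m\|^2)^{1/2}$.
Hence $g\to0$.
\end{proof}

\paragraph{The Gaussian example.}
Fix $\bb\ne\mathbf0$, the law of $\m$, the baseline hazard and a covariate-free $G$.
Let $U\sim N(0,\sigma^2)$ be independent of $\m$.
The coefficient of $u^2$ in $f_t$ is $d_t(y)\{\frac12-\Lambda(t)e^y\}$, and $\bar\m(t)$ is within $O(\sigma)$ of the $d_t(y)$-weighted mean of $\m$.
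Writing $\Cov_t$ for covariance under this weighting, we get
\[
\bb^\top\urc=-\sigma^2\int_0^\tau G(t)\,\Lambda(t)\,\E[d_t(y)]\,\Cov_t(y,e^y)\,d\Lambda(t)+O(\sigma^3).
\]
The integral is positive, so Step~2 gives $\|\mathbf r\|\asymp\sigma^2$.

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Conventions.}
The bound is asserted only when it is at most $1$.
By enlarging its constant, we may assume that $kh$ is below any fixed positive constant.
Write $\epsilon_k=(Ckh)^k$, where $C$ may grow from line to line, and $\|u_j\|_J=(J^{-1}\sum_ju_j^2)^{1/2}$.
Let $\xi$ be a unit exponential variable.
We use two standard facts.
\begin{enumerate}
\item[(F1)] A polynomial of degree at most $N$ that is bounded by $1$ on an interval has coefficients bounded by $C^{N+1}$. Here $C$ depends only on bounds for the position and length of the interval. This follows from Lagrange interpolation at equally spaced points.
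\item[(F2)] \emph{Three-lines theorem.} Let $f$ be holomorphic and bounded on $0\le\operatorname{Im}\zeta\le1$, with bounds $M_0$ and $M_1$ on the lower and upper edges. Then $|f(\zeta)|\le M_0^{1-\operatorname{Im}\zeta}M_1^{\operatorname{Im}\zeta}$.
\end{enumerate}

\begin{proof}
Define
\[
F_j(v)=-\log\E_j\,e^{-ve^Y},\qquad \bar F=\frac1J\sum_jF_j,\qquad Q_j=\bar F\circ F_j^{-1},\qquad A_j=F_j\circ\Lambda.
\]
The functions $F_j$ and $\bar F$ are concave increasing bijections of $[0,\infty)$.
The curve $A_j$ is the cumulative hazard of $T^0$ in cell $j$.
It is continuous, and $A_j(\tau)\ge1-e^{-A_j(\tau)}\ge c_0$ by (A4).
In Steps 1--4 we run the procedure with $A_j$ in place of $A_j^\circ$, so that $Q_{ji}=Q_j(x_i)$.
Steps 5 and 6 account for the difference.

\emph{Step 1: Derivative bounds.}
For a function $f$, put $f^\flat(x)=hf(x/h)$.
Call $f$ \emph{regular} if $f(0)=0$ and, on an interval $[0,c]$,
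\[
1/C\le(f^\flat)'\le C,\qquad |(f^\flat)^{(m)}|\le C^mm!\quad(1\le m\le2k+1).
\]
Averages of regular functions are regular.
So are compositions and inverses, with new constants that do not depend on $k$ or $h$.
To see this, replace each $f^\flat$ by its Taylor polynomial of degree $2k+1$ at the relevant point, which changes none of the derivatives in question.
Without its constant term, that polynomial is bounded by $1$ on a complex disc of radius $1/(2C)$, and its derivative at the center is at least $1/C$.
Such holomorphic functions can be composed and inverted on discs whose radii depend only on $C$.
Cauchy's estimates then give the required bounds.

We claim that $F_j$ is regular.
Put $\tilde Y=Y-\E_jY$ and $\lambda_j=e^{\E_jY}\in[1/C,C]$.
In the cell, $|\tilde Y|\le Ch+|U|$, so $\E_je^{|\tilde Y|/h}\le C$.
We have
\[
F_j^\flat(x)=\lambda_jx-h\log\phi(\lambda_jx),\qquad \phi(x)=\E_j\exp\{-x(e^{\tilde Y}-1)/h\}.
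\]
Use $|e^u-1|\le|u|e^{|u|}$ and $1-e^u\le|u|$.
For $x\ge0$ with $mh+x\le\frac12$, these give
\[
|\phi^{(m)}(x)|\le\E_j\bigl[(|\tilde Y|/h)^me^{(mh+x)|\tilde Y|/h}\bigr]\le C2^mm!.
\]
Since $\phi(0)=1$, we have $\phi\ge\frac12$ on some $[0,c]$.
The Taylor polynomial argument bounds $|(\log\phi)^{(m)}|$ there by $C^mm!$ for $1\le m\le2k+1$.
In particular $(F_j^\flat)'=\lambda_j+O(h)$, and the claim follows.

Thus $\bar F$, $\bar F^{-1}$ and $Q_j$ are regular.
For a regular $f$, on $[0,c/h]$ and for $0\le m\le2k$ and $l\ge0$,
\begin{equation}
\Bigl|\frac{d^m}{dx^m}\log\frac{f(x)}x\Bigr|\le C(Ch)^mm!,
\qquad
\Bigl|\frac{d^m}{dx^m}\frac{f(x)^l}{l!}\Bigr|\le\frac{(C/h)^l}{l!}(Ch)^mm!.
\label{eq:deriv}
\end{equation}
Both follow from Cauchy's estimates as above; for the first, use $f(x)/x=\int_0^1f'(ux)\,du$.
For $l\le k$ we also have
\begin{equation}
(C/h)^l/l!\le\{eC/(kh)\}^k.
\label{eq:size}
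\end{equation}

\emph{Step 2: Extrapolation.}
Let $K\in\{k,2k\}$.
Suppose $|f^{(m)}|\le M_f(Ch)^mm!$ on $[0,c/h]$ for $m\le K$, and let $\pi$ be the Taylor polynomial of $f$ at $0$ of degree $K-1$.
If $V>0$ satisfies $\E V^m\le C^mm!$ for $m\le4k$, then
\begin{equation}
\E|f(V)-\pi(V)|\le(M_f+\|f(V)\|_2)(Ckh)^K.
\label{eq:taylor}
\end{equation}
Indeed, on $\{V\le c/h\}$ the difference is at most $M_f(ChV)^K$.
On the complement, $|\pi(V)|\le M_f(ChV)^K$ and $|f(V)|\le|f(V)|(hV/c)^K$.
Cauchy--Schwarz gives \eqref{eq:taylor}.

Write $\ell(f)=\sum_i\omega_if(x_i)$, so that $\ell(\pi)=\E\pi(\xi)$ for polynomials of degree below $2k$.
The Lagrange basis polynomials for the nodes are bounded by $C^k(1+x)^{2k}$ for $x\ge0$.
Their expectations at $\xi$ are the weights, so
\begin{equation}
\textstyle\sum_i|\omega_i|\le(Ck)^{2k}.
\label{eq:weights}
\end{equation}
Take $K=2k$.
Combining \eqref{eq:taylor} with \eqref{eq:weights} and the Taylor bound at the nodes gives
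\begin{equation}
|\ell(f)-\E f(\xi)|\le(M_f+\|f(\xi)\|_2)(Ckh)^{2k}.
\label{eq:quad}
\end{equation}

Put $V_j=F_j^{-1}(\xi)$.
Its survival function is $e^{-F_j}$, so it has the law of $\xi e^{-Y}$ in cell $j$, with $\xi$ independent of $Y$.
Therefore
\begin{equation}
\E V_j^m=m!\,\E_je^{-mY}\le C^mm!\quad(m\le4k),\qquad \E\log V_j=\E\log\xi-\E_jY,
\label{eq:V}
\end{equation}
and $\|\log V_j\|_2\le C$.
Regularity and concavity give $\min(v,1)/C\le\bar F(v)\le Cv$.
Hence $Q_j(\xi)=\bar F(V_j)$ obeys moment bounds of the same form, $\|\log Q_j(\xi)\|_2\le C$, and $\|Q_j(\xi)^l/l!\|_2\le C^l$ for $l<k$.
Now \eqref{eq:deriv}, \eqref{eq:size} and \eqref{eq:quad} yield
\begin{equation}
y_j=\E\log\frac{\xi}{Q_j(\xi)}+O(\epsilon_k),\qquad w_{jl}=\frac{\E\bar F(V_j)^l}{l!}+O(\epsilon_k).
\label{eq:extrap}
\end{equation}

\emph{Step 3: The regression equation.}
Let $\gamma(x)=\log\{\bar F^{-1}(x)/x\}$, which does not depend on $j$.
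Then $\log V_j=\log Q_j(\xi)+\gamma(Q_j(\xi))$.
It follows that $\|\gamma(Q_j(\xi))\|_2\le C$ and, by \eqref{eq:V},
\[
\E\log\frac{\xi}{Q_j(\xi)}=\E_jY+\E\gamma(Q_j(\xi)).
\]
By (A3), $\E_jY=\bb^\top\mathbf a+\bt^\top\z_j$ exactly.
Apply \eqref{eq:taylor} to $\gamma$ with $K=k$ and $V=Q_j(\xi)$, and then use \eqref{eq:extrap}:
\begin{equation}
y_j=\bb^\top\mathbf a+\bt^\top\z_j+\sum_{l<k}\gamma^{(l)}(0)\,w_{jl}+O(\epsilon_k),
\qquad|\gamma^{(l)}(0)|\le C(Ckh)^l\le C.
\label{eq:reg}
\end{equation}

\emph{Step 4: Conditioning of the design.}
We prove that, for all $\mathbf v\in\R^p$ and $\boldsymbol\alpha\in\R^k$,
\begin{equation}
\Bigl\|\mathbf v^\top\z_j+\sum_{l<k}\alpha_lw_{jl}\Bigr\|_J\ge C^{-k}\|(\mathbf v,\boldsymbol\alpha)\|.
\label{eq:design}
\end{equation}

\emph{Step 4a: Reduction to exponential sums.}
Let $P_{lm}=(\bar F^l/l!)^{(m)}(0)$.
Apply \eqref{eq:taylor} to $\bar F^l/l!$ with $K=2k$ and $V=V_j$.
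By \eqref{eq:size}, \eqref{eq:V} and \eqref{eq:extrap},
\[
w_{jl}=\sum_{m<2k}P_{lm}\,\E_je^{-mY}+O(\epsilon_k).
\]
The matrix $(P_{lm})_{l,m<k}$ is upper triangular.
Composition of Taylor expansions shows that its inverse is the corresponding matrix for $\bar F^{-1}$.
By \eqref{eq:deriv}, the entries of that inverse are at most $C^kh^{m-l}m!/l!\le C^k$ for $l\le m<k$.
Thus $\kappa_m=\sum_l\alpha_lP_{lm}$ satisfies $\|\boldsymbol\kappa\|\ge C^{-k}\|\boldsymbol\alpha\|$.
It suffices to show that, for all $\mathbf v$ and $\boldsymbol\kappa\in\R^{2k}$,
\begin{equation}
\|L_j\|_J\ge C^{-k}\|(\mathbf v,\boldsymbol\kappa)\|,\qquad L_j:=\mathbf v^\top\z_j+\sum_{m<2k}\kappa_m\E_je^{-mY},
\label{eq:expsum}
\end{equation}
because the error $O(\epsilon_k)\|\boldsymbol\alpha\|$ is absorbed when $kh$ is small.

Since $\E_jU=0$, on a given slice we can write
\begin{equation}
L_j=\E_j\,\rho\bigl(\Xs_c+U\bt_c/\|\bt_c\|^2\bigr),\qquad
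\rho(\z)=\mathbf v_c^\top\z+\sum_{m<2k}\tilde\kappa_me^{-m\bt_c^\top\z}.
\label{eq:rho}
\end{equation}
On slice $i$, $\tilde\kappa_0=\kappa_0+\mathbf v_d^\top\mathbf d_i$ and $\tilde\kappa_m=\kappa_m\exp\{-m(\bb^\top\mathbf a+\bt_d^\top\mathbf d_i)\}$ for $m\ge1$.
By affine independence, some slice has $\|(\mathbf v_c,\tilde{\boldsymbol\kappa})\|\ge C^{-k}\|(\mathbf v,\boldsymbol\kappa)\|$.
Fix that slice and rescale so that $\|(\mathbf v_c,\tilde{\boldsymbol\kappa})\|=1$.

\emph{Step 4b: Upper and lower bounds for $\rho$.}
We have
\begin{equation}
|\rho(\z)|\le e^{Ck(1+\|\z\|)}\quad(\z\in\mathbb C^q),\qquad
\max_{\z\in\R^q,\ \|\z\|\le1/4}|\rho(\z)|\ge e^{-Ck}.
\label{eq:growth}
\end{equation}
The first bound is immediate.
For the second, call the maximum $\delta$ and put $\mathbf e=\bt_c/\|\bt_c\|$.
For $t\in[-\frac14,0]$, the difference $\rho((t+\frac14)\mathbf e)-\rho(t\mathbf e)$ is a polynomial in $e^{-\|\bt_c\|t}$ that is bounded by $2\delta$.
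Its coefficient of order $m\ge1$ is $\tilde\kappa_m(e^{-m\|\bt_c\|/4}-1)$.
By (F1) and $\|\bt_c\|\ge c_0$, we get $|\tilde\kappa_m|\le C^k\delta$ for $m\ge1$.
The affine function $\mathbf v_c^\top\z+\tilde\kappa_0$ is then bounded by $C^k\delta$ on the ball, and so are its coefficients.
Hence $1\le C^k\delta$.

\emph{Step 4c: A point where averaging cannot cancel $\rho$.}
Let $f(\z)=\rho(\z)\exp(-C_1k\,\z^\top\z)$.
By \eqref{eq:growth}, if $C_1$ is a large enough constant, then $|f|$ attains its maximum $\mu$ over $\R^q$ at a point $\z^\dagger$ with $\|\z^\dagger\|\le\frac12$, and $\mu\ge e^{-Ck}$.

For real $\mathbf x$ and a real unit vector $\mathbf e$, the entire function $\zeta\mapsto f(\mathbf x+\zeta\mathbf e)$ is bounded by $\mu$ on the real axis.
On $|\operatorname{Im}\zeta|\le1$ it is bounded by $e^{Ck}\le\mu e^{C'k}$.
By (F2), it is bounded there by $\mu e^{C'k|\operatorname{Im}\zeta|}$.
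Cauchy's estimate on discs of radius $1/k$ gives $\|\nabla f\|\le Ck\mu$ on $\R^q$.
It follows that
\begin{equation}
\Bigl|\frac{\rho(\z^\dagger+\mathbf w)}{\rho(\z^\dagger)}-1\Bigr|\le e^{Ck\|\mathbf w\|}-1\qquad(\mathbf w\in\R^q).
\label{eq:ratio}
\end{equation}
For $\|\mathbf w\|\le1$, this holds because the ratio equals $\{1+O(k\|\mathbf w\|)\}\exp\{O(k\|\mathbf w\|)\}$.
For $\|\mathbf w\|>1$, it follows from \eqref{eq:growth} and $|\rho(\z^\dagger)|\ge\mu$.

Consider a cell of the slice that meets the ball of radius $c_1/k$ about $\z^\dagger$.
Take $\mathbf w=\Xs_c-\z^\dagger+U\bt_c/\|\bt_c\|^2$.
By (A5) and Jensen's inequality,
\[
\E_je^{Ck\|\mathbf w\|}\le e^{C(c_1+kh)}2^{Cks}\le\tfrac32
\]
when $c_1$ and $kh$ are small.
Then \eqref{eq:rho} and \eqref{eq:ratio} give $|L_j|\ge|\rho(\z^\dagger)|/2\ge e^{-Ck}/2$.
Since $\z^\dagger\in\mathcal D$, a comparison of volumes shows that these cells form a fraction at least $ck^{-q}$ of all cells.
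This proves \eqref{eq:expsum}, and hence \eqref{eq:design}.

\emph{Step 5: Perturbing the inputs.}
Run the procedure with any nondecreasing right-continuous curves $\tilde A_j$ that vanish at $0$, and any vectors $\tilde\z_j$.
Put
\[
\delta_j=\sup_{t\le\tau}|\tilde A_j-A_j|+\|\tilde\z_j-\z_j\|,\qquad\delta=\|\delta_j\|_J,
\]
and suppose $\max_j\delta_j\le c$.
The crossing times $\tilde t_{ji}$ exist because $A_j(\tau)\ge c_0\ge2x_i$.
Continuity of $A_j$ gives $|A_j(\tilde t_{ji})-x_i|\le\delta_j$.
Also $J^{-1}\sum_{j'}A_{j'}=Q_j\circ A_j$, and $Q_j$ is Lipschitz on $[0,1]$.
Hence $|\tilde Q_{ji}-Q_j(x_i)|\le C(\delta_j+\delta)$, and both numbers lie in $[1/C,C]$.
By \eqref{eq:weights}, the response and the regressors of cell $j$ change by at most $(Ck)^{2k}(\delta_j+\delta)$.

If $(C'k)^{2k}\delta\le1$ for a large enough $C'$, then \eqref{eq:design} holds for the perturbed design with half the lower bound.
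At the coefficient vector in \eqref{eq:reg}, the perturbed regression has residual norm at most $\epsilon_k+(Ck)^{2k}\delta$.
Least squares is an orthogonal projection for $\|\cdot\|_J$, so its coefficient $\tilde\bt$ satisfies
\begin{equation}
\|\tilde\bt-\bt\|\le(Ckh)^k+(Ck)^{2k}\delta.
\label{eq:stability}
\end{equation}

\emph{Step 6: The effect of censoring.}
Condition on a value of $\Xs$ in a slice, and write $\E_*$ for the conditional expectation.
Put $W=e^Y$, $S=e^{-\Lambda(t)W}$, $G=G(t\mid\X)$ and $A(t\mid\Xs)=-\log\E_*S$.
With primes denoting a conditionally independent copy, \eqref{eq:law} gives
\[
\frac{d(A^\circ-A)}{d\Lambda}=\frac{\E_*[WSG]}{\E_*[SG]}-\frac{\E_*[WS]}{\E_*S}
=\frac{\E_*[SS'(W-W')(G-G')]}{2\,\E_*[SG]\,\E_*S}.
\]
Both expectations in the denominator are at least $c_0$, and $\Var(W\mid\Xs)\le Cs^2$ by (A5).
By Cauchy--Schwarz,
\[
\sup_t|A^\circ(t\mid\Xs)-A(t\mid\Xs)|\le Cs\,\Gamma,\qquad\Gamma^2:=\int_0^\tau\Var(G\mid\Xs)\,d\Lambda\le C.
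\]
Since $e^{-A_j}=\E_je^{-A(\cdot\mid\Xs)}\ge c_0$, the inputs \eqref{eq:inputs} have $\delta_j\le Cs\,\E_j\Gamma\le Cs$.
Every cell has probability at least $c/J$, so $\delta\le Csg$.
Now \eqref{eq:stability} and the bound on $\B^{-1}$ give \eqref{eq:main}.
Statements (i) and (ii) follow by substitution, using $s\le h\le2s$.
\end{proof}

\section{Proof of Theorem \ref{thm:sample}}
\label{app:sample}

\begin{proof}
\emph{Part (i).}
We may assume $nh^q\ge C\log n$, and so $J\le n$.
By a Chernoff bound, with probability at least $1-1/n$ every cell has at least $cnh^q$ observations.
In a cell, let $H(t)$ be the probability of $\{T\ge t\}$ and $H_1(t)$ that of $\{T\le t,\Delta=1\}$.
Under the censoring condition, $A_j=\int dH_1/H$.

The empirical distribution function of $N$ independent observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ \citep{massart}.
Combine this with Hoeffding's inequality and a union bound.
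With probability at least $1-C/n$, the errors in $\hat H$, $\hat H_1$ and $\hat\z_j$ are at most $C\{\log n/(nh^q)\}^{1/2}$ in all cells.
Now
\[
\hat A_j-A_j=\int(1/\hat H-1/H)\,d\hat H_1+\int(1/H)\,d(\hat H_1-H_1).
\]
The function $1/H$ is monotone and at most $1/c_0$.
Integrating the second term by parts gives a bound of the same order for $\sup_t|\hat A_j-A_j|$.
Then \eqref{eq:stability} gives \eqref{eq:sample}.

For the rate, take $1/h=\lfloor1/\max(s_n,e^{-\sqrt{\log n}})\rfloor$ and $k=\lceil\log n/\log(1/h)\rceil$.
Eventually $Ck\le h^{-1/2}$, so $(Ckh)^k\le h^{k/2}\le n^{-1/2}$.
Also $k\log(Ck)=o(\log n)$ and $h^{-q}=n^{o(1)}$.

\emph{Part (ii).}
Split each cell dyadically into subcells with sides of order $n^{-1/(2q)}$.
Let $e^{-\hat A_j}$ be the average of $e^{-\hat A}$ over the subcell Nelson--Aalen curves $\hat A$, weighted by subcell counts.
There are $O(n^{1/2})$ subcells, each with probability at least a constant times $n^{-1/2}$.
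So the weights are consistent in $\ell^1$, and by the argument in (i) the curves are uniformly close to their population versions.

The derivative of such a population curve with respect to $\Lambda$ is the ratio of the subcell means of $WSG$ and $SG$.
It is bounded, and by martingale convergence it tends to $dA^\circ(t\mid\Xs)/d\Lambda$ almost surely for each $t$.
Dominated convergence gives $\sup_t|\hat A_j-A_j^\circ|\to0$ in probability.
Steps 5 and 6 of Appendix~\ref{app:main} finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\paragraph{Conventions.}
Constants may depend on the objects fixed in the theorem.
We use the following consequence of the two-constants theorem \citep[Section~4.3]{ransford}.
\begin{enumerate}
\item[(F3)] Fix an open rectangle in $\mathbb C$, a nondegenerate closed segment in it, and a compact subset of it. There is $\vartheta\in(0,1)$ such that any holomorphic function bounded by $1$ on the rectangle and by $\delta\le1$ on the segment is bounded by $\delta^\vartheta$ on the compact set.
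\end{enumerate}

\begin{lemma}
\label{lem:interp}
Let $r_1<\dots<r_N$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, with gaps at least $c/N$.
Put $\psi_{jm}(x)=\log^m(r_j+x)-\log^mr_j$ for $1\le m\le M$.
For any numbers $u_{jm}\in[-1,1]$, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $C^N$, such that $\int\psi_{jm}\,d\nu=u_{jm}$ for all $j$ and $m$.
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, it suffices to show that $\Psi=\sum b_{jm}\psi_{jm}$ satisfies $\sum|b_{jm}|\le C^N\sup_{[0,1]}|\Psi|$.
We use induction on $M$, the case $M=0$ being empty.
Normalize so that $\sum|b_{jm}|=1$, and put $\delta=\sup_{[0,1]}|\Psi|\le C$.

Let $\mathcal I$ have midpoint $r_0$ and half-length $\varrho<r_0$, and substitute $x=e^\zeta-r_0$. Then
\[
\log(r_j+x)=\zeta+\log\{1+(r_j-r_0)e^{-\zeta}\}
\]
is holomorphic on the half-plane $\operatorname{Re}\zeta>\log\varrho$, and is bounded on its compact subsets uniformly in $j$ and $N$.
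The half-plane contains the real segment corresponding to $x\in[0,1]$.
By (F3) and Cauchy's estimate, $|d\Psi/dx|\le C\delta^\vartheta$ on any fixed compact subset.

The shift $\zeta\mapsto\zeta+2\pi\mathrm i$ fixes $x$ and adds $2\pi\mathrm i$ to each logarithm.
The $(M-1)$th difference of $d\Psi/dx$ under this shift is therefore
\[
M!\,(2\pi\mathrm i)^{M-1}\sum_j\frac{b_{jM}}{r_j+x}.
\]
Thus the polynomial $\sum_jb_{jM}\prod_{i\ne j}(r_i+x)$ is bounded by $C^N\delta^\vartheta$ on $[0,1]$.
By (F1), a bound of the same form holds at $x=-r_j$.
Since
\[
\prod_{i\ne j}|r_i-r_j|\ge(c/N)^{N-1}(j-1)!\,(N-j)!\ge C^{-N},
\]
we obtain $\sum_j|b_{jM}|\le C^N\delta^\vartheta$.
Removing these terms from $\Psi$ leaves a function bounded by $C^N\delta^\vartheta$ on $[0,1]$, to which the induction hypothesis applies.
Hence $1\le C^N\delta^\vartheta$, and so $\delta\ge C^{-N/\vartheta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
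Put $Z=\bb^\top\Xs$, and let $[z_-,z_+]$ contain its support.
In model $i\in\{0,1\}$ we construct a scalar $Y_i$ with $\E[Y_i\mid\Xs]=Z$, and set
\[
\X=\Xs+(Y_i-Z)\,\bb/\|\bb\|^2,\qquad\bb_i=(1+\varepsilon)^i\bb.
\]
Then (A3) holds with $\mathbf a=\mathbf0$ and $\B=\mathbf I$.
The linear predictor is $(1+\varepsilon)^iY_i$, and its error is $U_i=(1+\varepsilon)^i(Y_i-Z)$.
Event and censoring times are generated independently given $\X$, so (A2) holds.
To match the conditional moments of $\X$, it is enough to match those of $Y_i$.

\emph{Step 1: Matching the study data in (i) and (ii).}
Censor only at $\tau$, so that $g=0$.
Take nodes $r_j$ in $\mathcal I=[e^{z_--1},e^{z_++1}]$ and target vectors $\mathbf t_j\in[-1,1]^M$, both specified below.
Lemma~\ref{lem:interp} gives a measure $\nu$ of total variation at most $L:=C^N\ge1$ with
\begin{equation}
r_j\int\psi_{jm}\,d\nu=m\log^mr_j+t_{jm}.
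\label{eq:targets}
\end{equation}
Let $\nu_1$ and $\nu_0$ be its positive and negative parts.
Let $S_i(r)$ equal $r$ plus the sum of the points of a Poisson process with intensity $\varepsilon r\nu_i$. Then
\[
\E e^{-vS_i(r)}=e^{-r\varphi_i(v)},\qquad\varphi_i(v)=v+\varepsilon\int(1-e^{-vx})\,\nu_i(dx).
\]
If $\varepsilon L\le1$, then $1\le\varphi_i'\le2$.

Given $\Xs$, draw a node $R$ from a distribution that is the same in both models, and then draw $S_i(R)$.
Set
\[
Y_i=(1+\varepsilon)^{-i}\log S_i(R),\qquad\Lambda_i=\varphi_i^{-1}\circ\Lambda.
\]
The baseline hazards are bounded, and the relative risk in model $i$ is $S_i(R)$.
In both models the survival function given $\Xs$ is $\E[e^{-R\Lambda(t)}\mid\Xs]$.
The study data therefore have the same law, whatever distribution we choose for $R$.

\emph{Step 2: Matching the moments.}
Let $\mathbf D_j\in\R^M$ have entries $\E[Y_1^m\mid R=r_j]-\E[Y_0^m\mid R=r_j]$.
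Separating the cases of zero, one and several Poisson points gives
\[
\E\log^mS_i(r_j)=\log^mr_j+\varepsilon r_j\int\psi_{jm}\,d\nu_i+O(\varepsilon^2L^2).
\]
With \eqref{eq:targets}, this yields
\begin{equation}
\mathbf D_j=\varepsilon\mathbf t_j+O(\varepsilon^2L^2),\qquad\E[Y_0\mid R=r_j]=\log r_j+O(\varepsilon L).
\label{eq:D}
\end{equation}
A \emph{block} is a set of $2M$ nodes whose targets are the $2M$ signed coordinate vectors.
For any unit vector $\mathbf u$, some target in a block has $\mathbf u^\top\mathbf t_j\ge M^{-1/2}$.
If $\varepsilon L^2\le c$, the convex hull of the $\mathbf D_j$ in a block therefore contains a ball of radius $c\varepsilon$ about zero.
In particular, each block carries a \emph{balanced} distribution, under which $\mathbf D$ has mean zero.
Under any mixture of balanced distributions, the first $M$ moments of $Y_0$ and $Y_1$ agree exactly.

\emph{Step 3: Proof of (i).}
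Take $N$ equally spaced nodes spanning $\mathcal I$, with $N$ a large multiple of $2M$, and group them into consecutive blocks.
Suppose $\varepsilon L\le1/N$.
By \eqref{eq:D}, the mean of $Y_0$ under a block's balanced distribution is within $C/N$ of the logarithm of each node in the block.
The first block has mean below $z_-$, and the last has mean above $z_+$.
For each value of $Z$, we can therefore mix the balanced distributions of two adjacent blocks so that $\E[Y_0\mid\Xs]=Z$.
Then $\E[Y_1\mid\Xs]=Z$ too, and the models are $M$-indistinguishable.

This choice gives $|\log R-Z|\le C/N$.
Hence $|U_i|\le C/N+C\Pi_i$, where the number of points $\Pi_i$ is conditionally Poisson with mean at most $C\varepsilon L$. So
\[
\E[e^{|U_i|/s}\mid\Xs]\le\exp\{C/(Ns)+C\varepsilon Le^{C/s}\}.
\]
Let $N$ be the least multiple of $2M$ above $C_1/s$, and let $\varepsilon=e^{-C_2/s}$.
Choose first $C_1$ and then $C_2$ large.
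The last display is then at most $2$, and all the smallness conditions on $\varepsilon$ hold.

\emph{Step 4: Proof of (ii).}
Use one node $e^z$ with target $\mathbf0$ for each value $z$ of $Z$.
Add one block below $e^{z_--1/2}$ and one above $e^{z_++1/2}$.
Now $N$ and $L$ are constants.
Given $Z=z$, start with a point mass at $e^z$, for which $\mathbf D=O(\varepsilon^2)$.
By Step~2, moving mass $O(\varepsilon)$ to the first block makes the mean of $\mathbf D$ exactly zero.
The mean of $Y_0$ is then $z+O(\varepsilon)$.
Mixing in the balanced distribution of the appropriate block, with weight $O(\varepsilon)$, restores it to $z$.
The models are $M$-indistinguishable, and $\E U_i^2\le C\varepsilon$.
Take $\varepsilon=cs^2$.

\emph{Step 5: Proof of (iii).}
Round $Z$ at random to an adjacent point $K$ of the grid $(s/4)\mathbb Z$, so that $\E[K\mid\Xs]=Z$.
Let $Y_0=Y_1=K\pm s/16$, with an independent fair sign.
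The law of $(\X,\Xs)$ is the same in both models, and $|U_i|\le5s/8<s\log2$ for $\varepsilon\le1$.
The value of $\bb^\top\X$ determines both $K$ and the sign, so censoring may depend on them.

Use the baseline $\Lambda$ in both models, and write $v=\Lambda(t)$.
Given $K$, the relative risks are $W_i^\pm=\exp\{(1+\varepsilon)^i(K\pm s/16)\}$.
In model~0, take $G_0=e^{-v}/2$ for $t>0$.
The at-risk probabilities are then $H_0^\pm=G_0e^{-vW_0^\pm}$.
For model~1, define
\[
D(v)=\frac{\sum_\pm(W_0^\pm-W_1^\pm)H_0^\pm}{W_1^+-W_1^-},\qquad
H_1^\pm=H_0^\pm\pm D,\qquad G_1^\pm=H_1^\pm e^{vW_1^\pm}.
\]
The denominator is at least $cs$.
Hence $G_1^\pm-G_0$ and its derivative in $v$ are $O(\varepsilon/s)$ on $[0,\Lambda(\tau)]$.
Take $\varepsilon=cs\bar g$ with $c$ small.
The functions $G_1^\pm$ are then decreasing in $v$ with values in $(0,1)$, so they are valid censoring survival functions, and $g\le\bar g$.
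By construction,
\[
\sum_\pm H_1^\pm=\sum_\pm H_0^\pm,\qquad\sum_\pm W_1^\pm H_1^\pm=\sum_\pm W_0^\pm H_0^\pm.
\]
By \eqref{eq:law}, the law of $(T,\Delta)$ given $(K,\Xs)$ is the same in both models.

\emph{Step 6: The remaining assumptions.}
In (iii), $\X$ is bounded.
In (i) and (ii), $\|\X\|\le C+C\log(1+\Pi_i)$, where $\Pi_i$ is conditionally Poisson with bounded mean, so $\X$ is uniformly sub-Gaussian.
In every construction, $\Prob(T\ge\tau\mid\Xs)$ and $\Prob(\Delta=1\mid\Xs)$ are bounded below.
Each weighted risk-set covariance of $\Xs$ is therefore at least $c\Var(\Xs)$, and $\Orc\ge c\mathbf I$.
This verifies (A1), and the follow-up conditions of (A4), with bounds that do not depend on $s$ or $\bar g$.
\end{proof}

\end{document}
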